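\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}

\title{Output feedback stabilization of a cascade of $N$ heat equations without Riesz bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the theorems of Lhachemi, Prieur and Tr\'elat on the output feedback stabilization of a cascade of $N\geq 2$ heat equations coupled at the boundary. The controller is the same as theirs. Under an observability condition on finitely many modes, it achieves a prescribed decay rate in $L^2$ and $H^1$ norms once the observer contains enough modes. One argument covers all real reaction coefficients, including the two original configurations of disjoint and of identical spectra, with distributed or pointwise measurements. It rests on a resolvent bound, read off from a cosine series, which prevents the closed loop from having a slow or unstable eigenvalue. No Riesz basis, eigenvector asymptotics or Lyapunov functional is needed.
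\end{abstract}

\section{Introduction}

A controller designed on finitely many modes of a partial differential equation (PDE) can be destabilized by the neglected ones. For parabolic equations, the classical remedy is to add to the observer a number of stable modes that are run in open loop \cite{sakawa,balas}. The resulting closed loop has been analyzed with Lyapunov functionals in \cite{lp} and with small-gain theorems in \cite{gm,xia}. These works obtain the smallness of the neglected part from a basis of eigenvectors or, in \cite{xia}, from a Schauder basis of invariant subspaces. For a PDE cascade the underlying operator is not selfadjoint, and producing such a basis is a substantial task, already for two heat equations \cite{lpt2}. The recent design of \cite{np} needs no basis, but it leads to another controller, built from Galerkin approximations, Riccati equations and two filters.

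We are concerned with the cascade
\begin{subequations}\label{eq:plant}
\begin{align}
& y_t^j = y_{xx}^j + a_j y^j, \quad y_x^j(t,1)=0, && 1\leq j\leq N,\\
& y_x^j(t,0) = y^{j+1}(t,1), && 1\leq j\leq N-1,\\
& y_x^N(t,0) = u(t),
\end{align}
\end{subequations}
where $x\in(0,1)$, $N\geq2$ and $a_1,\ldots,a_N\in\mathbb{R}$. The control $u$ is scalar, and one scalar measurement of $y^1$ is available. Lhachemi, Prieur and Tr\'elat \cite{lpt} proved that a controller of the above type stabilizes \eqref{eq:plant}, under a modal observability condition, when the $N$ equations have pairwise disjoint spectra and when they are identical. They indicated without proof that the other cases are similar. For each of the two configurations, they compute the generalized eigenvectors of the operator and of its adjoint, estimate their asymptotic behavior, establish Riesz basis properties in $L^2$ and in $H^1$, and finally prove the feasibility of Lyapunov matrix inequalities of growing size.

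The present proof dispenses with these steps and makes no distinction of cases. The closed loop generates an analytic semigroup, so only its eigenvalues matter. The PDE component $w$ of a closed-loop eigenvector solves a resolvent equation with a smooth right-hand side. We therefore need to expand only such vectors $w$, rather than every state. A uniform resolvent bound shows that the component of $w$ along an open-loop eigenvalue $\lambda$ is $\mathrm{O}(1/|\lambda|)$. This is summable, so the triangle inequality takes the place of the Riesz basis property.

Several ingredients are borrowed. The controller, with its change of variable, comes from \cite{lpt,sakawa}. Viewing the closed loop as a fixed finite-dimensional system in feedback with a small remainder is the idea of \cite{gm} and, closest to our setting, of \cite{xia}; we apply it to eigenvectors instead of trajectories. Deducing completeness from resolvent bounds by Liouville's theorem is classical (see, e.g., \cite[Sec.~2]{wyss}). Our contribution is the direct estimate of the remainder in Lemmas~\ref{lem:resolvent} and~\ref{lem:tail}, and the proof it makes possible. No result of \cite{lpt} is used.

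Section~\ref{sec:main} contains the complete proof. Section~\ref{sec:cases} explains how Theorems 1--5 of \cite{lpt} are recovered, and Section~\ref{sec:conclusion} concludes.

\section{$N$ heat equations with arbitrary reaction coefficients}\label{sec:main}

We rely on three textbook facts about operators on a complex Hilbert space $H$.

\begin{itemize}
\item[(F1)] Let $V$ be a Hilbert space densely and continuously embedded in $H$. Let $q$ be a bounded sesquilinear form on $V$ with $\re q(f,f)\geq \theta\|f\|_V^2-\omega\|f\|_H^2$ for some $\theta>0$ and $\omega\in\mathbb{R}$. Then the operator $T$ on $H$ defined by $\langle Tf,g\rangle=-q(f,g)$ for all $g\in V$ generates an analytic semigroup. This semigroup extends to a $C_0$-semigroup on $V'$ whose generator has domain $V$, so it restricts to a $C_0$-semigroup on $V$ \cite[Sec.~3.6]{tanabe}.

\item[(F2)] Let $T$ generate an analytic semigroup. Then so does $T+Q$, with domain $D(T)$, if for every $\epsilon>0$ one has $\|Qf\|\leq\epsilon\|Tf\|+C_\epsilon\|f\|$ on $D(T)$ \cite[Thm.~III.2.10]{en}. The growth bound of $\ee^{tT}$ equals the spectral bound of $T$ \cite[Cor.~IV.3.12]{en}. As the spectrum lies in a sector, it follows that $\|\ee^{tT}\|\leq C\ee^{-\delta t}$ if $T$ has compact resolvent and no eigenvalue in $\{\re s\geq-\delta\}$.

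\item[(F3)] If $T$ has compact resolvent $R(\mu)=(\mu-T)^{-1}$, its spectrum consists of isolated eigenvalues. The integral $P_\lambda=\frac{1}{2\pi\mathrm{i}}\oint R(\mu)\dd\mu$ around one eigenvalue $\lambda$ is a finite-rank projection onto its generalized eigenspace. It commutes with $T$, one has $P_\lambda P_{\lambda'}=0$ for $\lambda\neq\lambda'$, and $R(\mu)(I-P_\lambda)$ extends holomorphically to $\mu=\lambda$ \cite[Sec.~III.6]{kato}.
\end{itemize}

\subsection{Spectral properties}

For $m=0,1,2$, let $\cH^m=\big(H^m(0,1;\mathbb{C})\big)^N$. For $f\in\cH^2$, with the convention $f^{N+1}=0$, we set
\[
\cD f=\big((f^j)''+a_jf^j\big)_{1\leq j\leq N},\qquad
\Gamma f=\big((f^j)'(0)-f^{j+1}(1),\ (f^j)'(1)\big)_{1\leq j\leq N},
\]
and we write $|\Gamma f|$ for the $\ell^1$ norm of $\Gamma f\in\mathbb{C}^{2N}$. The operator $\cA$ of the cascade acts in $\cH^0$ and is the restriction of $\cD$ to $D(\cA)=\ker\Gamma$. On $\cH^2$, the norm $\|f\|_{\cH^0}+\|\cD f\|_{\cH^0}$ is equivalent to $\|f\|_{\cH^2}$. We also recall that, for every $\epsilon>0$, scalar functions satisfy
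\begin{equation}\label{eq:interp}
\|g\|_{L^\infty}\leq\epsilon\|g\|_{H^1}+C_\epsilon\|g\|_{L^2},\qquad
\|g\|_{C^1}\leq\epsilon\|g\|_{H^2}+C_\epsilon\|g\|_{L^2}.
\end{equation}
Given $s\in\mathbb{C}$, let $r_j^2=s-a_j$ and $d_j(s)=-r_j\sinh r_j$, and define $\phi_s\in\cH^2$ by
\[
\phi_s^j(x)=d_1(s)\cdots d_{j-1}(s)\cosh\big(r_j(1-x)\big),\qquad 1\leq j\leq N.
\]
These expressions do not depend on the choice of the square roots.

\begin{lem}\label{lem:spectrum}
The operator $\cA$ has compact resolvent and generates an analytic semigroup on $\cH^0$, which restricts to a $C_0$-semigroup on $\cH^1$. Its spectrum is
\[
\Lambda=\{\lambda_{j,k}=a_j-k^2\pi^2 \mid 1\leq j\leq N,\ k\geq0\},
\]
and $\ker(\lambda-\cA)=\mathbb{C}\phi_\lambda$ for every $\lambda\in\Lambda$.
\end{lem}

\begin{proof}
By integration by parts, $\cA$ is the operator associated with the form
\[
q(f,g)=\sum_{j=1}^N\left(\int_0^1\Big((f^j)'\,\overline{(g^j)'}-a_jf^j\,\overline{g^j}\Big)\dd x+f^{j+1}(1)\,\overline{g^j(0)}\right)
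\]
on $\cH^1$. The first inequality in \eqref{eq:interp} absorbs the boundary terms, so (F1) applies. The resolvent is compact because the embedding $\cH^2\subset\cH^0$ is.

If $\cD f=sf$ and $(f^j)'(1)=0$, then $f^j(x)=f^j(1)\cosh(r_j(1-x))$, whence $(f^j)'(0)=d_j(s)f^j(1)$. The $N-1$ coupling conditions thus mean that $f=f^1(1)\phi_s$. For $f\neq0$, the remaining condition $(f^N)'(0)=0$ reads $d_1(s)\cdots d_N(s)=0$, that is, $s\in\Lambda$.
\end{proof}

From now on $R(\mu)=(\mu-\cA)^{-1}$. The next lemma is the main estimate.

\begin{lem}\label{lem:resolvent}
For every $\rho>0$ there exists $M>0$ such that $\|R(\mu)f\|_{\cH^2}\leq M\|f\|_{\cH^2}$ whenever $f\in\cH^2$ and $\operatorname{dist}(\mu,\Lambda)\geq\rho$.
\end{lem}

\begin{proof}
Fix $j$, and let $l$ minimize $|\mu-\lambda_{j,l}|$. For every $k$ we have $2|\mu-\lambda_{j,k}|\geq|\lambda_{j,k}-\lambda_{j,l}|\geq\pi^2(k-l)^2$, so that
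\[
\sum_{k\geq0}\frac{1}{|\mu-\lambda_{j,k}|}\leq\sigma:=\frac1\rho+\frac23 .
\]
Let $g\in\cH^2$ and $h=(\mu-\cD)g$. Two integrations by parts give
\[
(\mu-\lambda_{j,k})\int_0^1g^j\cos(k\pi x)\dd x=\int_0^1h^j\cos(k\pi x)\dd x+(-1)^k(g^j)'(1)-(g^j)'(0).
\]
Summing the cosine series of $g^j$ in absolute value, we obtain
\[
\|g^j\|_{L^\infty}\leq2\sigma\big(\|h\|_{\cH^0}+|\Gamma g|+\|g^{j+1}\|_{L^\infty}\big).
\]
Since $g^{N+1}=0$, these inequalities, taken for $j=N,\ldots,1$, yield
\begin{equation}\label{eq:apriori}
\|g\|_{\cH^0}\leq M'\big(\|(\mu-\cD)g\|_{\cH^0}+|\Gamma g|\big)\qquad\forall g\in\cH^2,
\end{equation}
where $M'$ depends only on $\rho$ and $N$.

Let now $f\in\cH^2$ and $w=R(\mu)f$. We apply \eqref{eq:apriori} first to $g=w$, and then to $g=\cD w=\mu w-f\in\cH^2$, for which $(\mu-\cD)g=\cD f$ and $\Gamma g=-\Gamma f$. This gives
\[
\|w\|_{\cH^0}+\|\cD w\|_{\cH^0}\leq M'\big(\|f\|_{\cH^0}+\|\cD f\|_{\cH^0}+|\Gamma f|\big),
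\]
which is the claim.
\end{proof}

For a finite set $S\subset\Lambda$, let $P_S=\sum_{\lambda\in S}P_\lambda$ and $E_S=P_S\cH^0$. We now bound what the truncation $P_S$ leaves out.

\begin{lem}\label{lem:tail}
For every $\delta>0$ there exists $M_\delta>0$ with the following property. Let $S\subset\Lambda$ be a finite set containing $\Lambda\cap[-\delta,+\infty)$, let $\re s\geq-\delta$, and let $w\in D(\cA)$ be such that $f=(s-\cA)w$ belongs to $\cH^2$. Then
\[
\|w-P_Sw\|_{\cH^2}\leq M_\delta\,\tau(S)\,\|f\|_{\cH^2},\qquad\text{where}\quad
\tau(S)=\sum_{\lambda\in\Lambda\setminus S}\frac{1}{|\lambda+\delta|}<\infty .
\]
\end{lem}

\begin{proof}
Differences of elements of $\Lambda$ lie in the finitely many progressions $a_i-a_j+\pi^2\mathbb{Z}$. Hence there is $\rho>0$ such that distinct points of $\Lambda\cup\{-\delta\}$ are at least $2\rho$ apart. Lemma~\ref{lem:resolvent} then applies on all the circles $|\mu-\lambda|=\rho$, $\lambda\in\Lambda$.

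Let $\lambda\in\Lambda$ with $\lambda<-\delta$. On the disc $|\mu-\lambda|\leq\rho$ we have $|s-\mu|\geq|\lambda+\delta|/2$. We integrate the identity $R(\mu)w=(R(\mu)f-w)/(s-\mu)$ along its boundary and get
\begin{equation}\label{eq:onemode}
P_\lambda w=\frac{1}{2\pi\mathrm{i}}\oint_{|\mu-\lambda|=\rho}\frac{R(\mu)f}{s-\mu}\dd\mu,
\qquad\text{so}\qquad
\|P_\lambda w\|_{\cH^2}\leq\frac{2\rho M}{|\lambda+\delta|}\|f\|_{\cH^2}.
\end{equation}
Thus $\sum_{\lambda\in\Lambda}P_\lambda w$ converges absolutely in $\cH^2$. The lemma follows, with $M_\delta=2\rho M$, if we show that $g=w-\sum_{\lambda\in\Lambda}P_\lambda w\in\cH^2$ is zero.

Since $P_\lambda g=0$ for all $\lambda$, the function $\mu\mapsto R(\mu)g$ is entire by (F3). It is bounded outside the discs by Lemma~\ref{lem:resolvent}, hence everywhere by the maximum principle. By Liouville's theorem it equals a constant $g_0$. Then $\mu g_0-\cA g_0=g$ for all $\mu\notin\Lambda$, which forces $g_0=0$ and $g=0$.
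\end{proof}

\subsection{Spectral reduction of the system}

As in \cite{lpt}, we set
\[
\beta=\big(0,\ldots,0,\tfrac12(1-x)^2\big),\qquad \alpha=-\cD\beta,\qquad w=y+\beta u .
\]
The boundary conditions of \eqref{eq:plant} amount to $\Gamma w=0$, and the system becomes
\begin{equation}\label{eq:abstract}
\dot u=v,\qquad \dot w=\cA w+\alpha u+\beta v .
\end{equation}
We start with the distributed output
\begin{equation}\label{eq:output}
z=\cC y,\qquad \cC f=\int_0^1c(x)f^1(x)\dd x,\qquad c\in L^2(0,1;\mathbb{R}).
\end{equation}
Only two properties of the real functional $\cC$ will be used:
\begin{equation}\label{eq:C}
\cC\beta=0,\qquad |\cC f|\leq\epsilon\|f\|_{\cH^2}+C_\epsilon\|f\|_{\cH^0}\quad\forall\epsilon>0,\ \forall f\in\cH^2 .
\end{equation}
The first one holds because $N\geq2$, and it gives $z=\cC w$.

Fix a decay rate $\delta>0$ and a finite set $S_0\subset\Lambda$ containing $\Lambda\cap[-\delta,+\infty)$. We write $P_0=P_{S_0}$ and $E_0=E_{S_0}$, and we define
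\[
A_1=\cA|_{E_0},\qquad C_1=\cC|_{E_0},\qquad
A_{1,a}=\begin{bmatrix}A_1&P_0\alpha\\0&0\end{bmatrix},\qquad
B_{1,a}=\begin{bmatrix}P_0\beta\\1\end{bmatrix}.
\]
By \eqref{eq:abstract}, the vector $X=(P_0w,u)\in E_0\times\mathbb{C}$ satisfies $\dot X=A_{1,a}X+B_{1,a}v$. Since $\cA$ and its eigenvalues are real, each $P_\lambda$ commutes with complex conjugation. The above operators are therefore real matrices in a real basis of $E_0$.

\begin{lem}\label{lem:hautus}
The pair $(A_{1,a},B_{1,a})$ is controllable. The pair $(A_1,C_1)$ is observable if and only if
\begin{equation}\label{eq:obs}
\cC\phi_\lambda\neq0\qquad\forall\lambda\in S_0 .
\end{equation}
\end{lem}

\begin{proof}
The second claim is the Hautus test combined with Lemma~\ref{lem:spectrum}. For the first one, suppose that the row vector $(\ell,p)$ annihilates $s-A_{1,a}$ and $B_{1,a}$ for some $s\in\mathbb{C}$:
\[
\ell A_1=s\ell,\qquad \ell P_0\alpha=sp,\qquad \ell P_0\beta=-p .
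\]
Then $\ell P_0$ vanishes on the range of $s-\cA$ and on $\alpha+s\beta=(s-\cD)\beta$. Given $f\in\cH^0$, we solve $(s-\cD)y=f$ for $y^1,\ldots,y^N$ in turn, as Cauchy problems at $x=1$ with data $(y^j)'(1)=0$, $y^1(1)=0$ and $y^{j+1}(1)=(y^j)'(0)$. With $u=(y^N)'(0)$ we have $y+\beta u\in D(\cA)$ and
\[
f=(s-\cA)(y+\beta u)-(\alpha+s\beta)u .
\]
Hence $\ell P_0f=0$. So $\ell=0$ and $p=0$, and the Hautus test concludes.
\end{proof}

\subsection{Output feedback control strategy}

Let $S$ be a finite set with $S_0\subset S\subset\Lambda$. Written without coordinates, the controller of \cite{lpt} has state $(u,\hat w)\in\mathbb{C}\times E_S$ and reads
\begin{subequations}\label{eq:controller}
\begin{align}
\dot u&=v=-K(P_0\hat w,u),\\
\dot{\hat w}&=\cA\hat w+P_S(\alpha u+\beta v)-L(\cC\hat w-z).
\end{align}
\end{subequations}
The feedback gain $K$ is a linear form on $E_0\times\mathbb{C}$ and the observer gain $L$ is a vector of $E_0$. Under \eqref{eq:obs}, Lemma~\ref{lem:hautus} and pole placement provide real gains such that
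\begin{equation}\label{eq:gains}
A_{1,a}-B_{1,a}K\ \text{ and }\ A_1-LC_1\ \text{ have no eigenvalue in }\{\re s\geq-\delta\}.
\end{equation}
With real gains, real initial data produce real trajectories.

\begin{thm}\label{thm:main}
Let $N\geq2$, $a_1,\ldots,a_N\in\mathbb{R}$ and $\delta>0$, and consider the output \eqref{eq:output}. Let $S_0\subset\Lambda$ be a finite set that contains $\Lambda\cap[-\delta,+\infty)$ and satisfies \eqref{eq:obs}. Let $K$ and $L$ be any gains satisfying \eqref{eq:gains}.

Then there is an integer $n_*$ with the following property. For every finite set $S\subset\Lambda$ containing $S_0$ and all $\lambda_{j,k}$ with $k\leq n_*$, the closed loop formed by \eqref{eq:plant} and \eqref{eq:controller} is well posed in $\cH^0\times\mathbb{C}\times E_S$, and there exists $C>0$ such that
\begin{equation}\label{eq:decay}
\|y(t)\|_{\cH^m}+|u(t)|+\|\hat w(t)\|\leq C\ee^{-\delta t}\big(\|y(0)\|_{\cH^m}+|u(0)|+\|\hat w(0)\|\big)
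\end{equation}
for $m\in\{0,1\}$, all $t\geq0$ and all initial data in $\cH^m\times\mathbb{C}\times E_S$.
\end{thm}

\begin{proof}
\emph{Well-posedness.} In the variable $Z=(w,u,\hat w)\in\cH^0\times\mathbb{C}\times E_S$, equations \eqref{eq:abstract} and \eqref{eq:controller} take the form $\dot Z=\cF Z$ with $D(\cF)=D(\cA)\times\mathbb{C}\times E_S$. The operator $\cF$ is the sum of $\operatorname{diag}(\cA,0,0)$, of a bounded operator, and of $Z\mapsto(0,0,L\cC w)$. By Lemma~\ref{lem:spectrum}, \eqref{eq:C} and (F2), it generates an analytic semigroup. Its domain is compactly embedded, so its resolvent is compact.

\emph{Decay in $\cH^0$.} By (F2), estimate \eqref{eq:decay} holds for $m=0$ if $\cF Z=sZ$ and $\re s\geq-\delta$ imply $Z=0$. Consider such $s$ and $Z$. Note that $s-\cA$ is injective on $D(\cA)\cap\ker P_0$, because either $s\notin\Lambda$ or $s\in S_0$. We introduce the observation error $e=P_Sw-\hat w$ and the remainder $\eta=w-P_Sw$. They satisfy
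\[
(s-\cA)e=-L\cC(e+\eta).
\]
Applying $I-P_0$, which annihilates $L$, we find that $e\in E_0$. With $X=(P_0w,u)$, it follows that $v=-KX+K(e,0)$ and
\[
(s-A_1+LC_1)e=-L\cC\eta,\qquad (s-A_{1,a}+B_{1,a}K)X=B_{1,a}K(e,0).
\]
The two matrices in \eqref{eq:gains} do not depend on $S$, and their resolvents are bounded on $\{\re s\geq-\delta\}$. Hence there is a constant $\gamma$, independent of $S$, $s$ and $Z$, such that
\begin{equation}\label{eq:loop}
\|e\|+\|X\|+\|\alpha u+\beta v\|_{\cH^2}\leq\gamma\|\eta\|_{\cH^2}.
\end{equation}
On the other hand $(s-\cA)w=\alpha u+\beta v$, so Lemma~\ref{lem:tail} and \eqref{eq:loop} give
\[
\|\eta\|_{\cH^2}\leq\gamma M_\delta\,\tau(S)\,\|\eta\|_{\cH^2}.
\]
For large $n_*$ we have $\tau(S)\leq\sum_{j}\sum_{k>n_*}|\lambda_{j,k}+\delta|^{-1}=\mathrm{O}(1/n_*)$. We can thus choose $n_*$ so that $\gamma M_\delta\tau(S)<1$ for all the sets $S$ of the statement. Then $\eta=0$, and \eqref{eq:loop} yields $e=0$, $u=0$, $P_0w=0$ and $(s-\cA)w=0$. By the injectivity noted above, $w=0$. Finally $\hat w=P_Sw-e=0$.

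\emph{Decay in $\cH^1$.} By analyticity, $\ee^{\cF}$ maps the state space boundedly into $D(\cF)$. So $\|w(t)\|_{\cH^1}\leq C\|Z(t-1)\|$ for $t\geq1$, which settles these times. For $t\leq1$ we use the formula
\[
w(t)=\ee^{t\cA}w(0)+\int_0^t\ee^{(t-t')\cA}\big(\alpha u(t')+\beta v(t')\big)\dd t' .
\]
Here $\ee^{t\cA}$ is a $C_0$-semigroup on $\cH^1$, the vectors $\alpha$ and $\beta$ belong to $\cH^1$, and $|u|+|v|\leq C\|Z(0)\|$ by the previous step. Hence $\|w(t)\|_{\cH^1}\leq C(\|w(0)\|_{\cH^1}+\|Z(0)\|)$ on $[0,1]$. As $y=w-\beta u$, this proves \eqref{eq:decay} for $m=1$.
\end{proof}

\begin{rem}
The identity $\cC\beta=0$, which is also used in \cite{lpt}, is the only reason for assuming $N\geq2$. For a single equation, the same proof applies once $z$ is replaced by $z+(\cC\beta)u$ in \eqref{eq:controller}.
\end{rem}

\subsection{Extension to pointwise measurements}

\begin{thm}\label{thm:point}
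Let $\xi\in[0,1]$. Theorem~\ref{thm:main} remains true, in both norms, for $\cC f=f^1(\xi)$ and for $\cC f=(f^1)'(\xi)$, with \eqref{eq:obs} required for this $\cC$.
\end{thm}

\begin{proof}
Both functionals satisfy \eqref{eq:C}, by the second inequality in \eqref{eq:interp}.
\end{proof}

\begin{rem}
For $\cC f=(f^1)'(\xi)$ we have $\cC\phi_{a_1}=0$, so \eqref{eq:obs} can hold only if $a_1<-\delta$. This is the restriction found in \cite[Thm.~3]{lpt}.
\end{rem}

\section{Cascades with disjoint or identical spectra}\label{sec:cases}

It remains to translate the above results into the notation of \cite{lpt}. The next lemma plays no role in the stability proof. It provides explicit coordinates for \eqref{eq:controller}.

\begin{lem}\label{lem:chain}
Let $\lambda\in\Lambda$, and let $\nu$ be the number of pairs $(j,k)$ with $\lambda_{j,k}=\lambda$. The vectors $\chi_p=\frac{1}{p!}\partial_s^p\phi_s|_{s=\lambda}$, $0\leq p<\nu$, form a basis of $P_\lambda\cH^0$.
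\end{lem}

\begin{proof}
Differentiating $\cD\phi_s=s\phi_s$ in $s$ gives $(\cD-\lambda)\chi_{p+1}=\chi_p$ for all $p\geq0$. All entries of $\Gamma\phi_s$ vanish identically except $(\phi_s^N)'(0)=d_1(s)\cdots d_N(s)$, which has a zero of order exactly $\nu$ at $\lambda$. So $\chi_0,\ldots,\chi_{\nu-1}$ is a Jordan chain of $\cA$, while $\chi_\nu\notin D(\cA)$. Let $G$ be the span of this chain. If $f\in D(\cA)$ and $(\cA-\lambda)f=\sum_{p<\nu}b_p\chi_p$, then $f-\sum_{p<\nu}b_p\chi_{p+1}$ is a multiple of $\chi_0$ by the proof of Lemma~\ref{lem:spectrum}. This forces $b_{\nu-1}=0$ and $f\in G$. By induction, $G$ contains every generalized eigenvector for $\lambda$.
\end{proof}

In particular, $P_\lambda$ has rank $1$ when the spectra are disjoint and rank $N$ when the equations are identical. Take any basis $(\phi_{i,k})$ of $P_\lambda\cH^0$, and biorthogonal generalized eigenvectors $(\psi_{i,k})$ of $\cA^*$ for the same eigenvalue. The latter are orthogonal to $\ker P_\lambda$, so the numbers $\langle f,\psi_{i,k}\rangle$ are the coordinates of $P_\lambda f$. Writing $\hat w=\sum\hat x_{i,k}\phi_{i,k}$ therefore turns \eqref{eq:controller} into the controllers of \cite{lpt}, with
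\[
S_0=\{\lambda_{i,k}\mid 1\leq i\leq N,\ k<n_{0,i}\},\qquad
S=\{\lambda_{i,k}\mid 1\leq i\leq N,\ k\leq n_i\}.
\]
For disjoint spectra, the integers $n_i\geq\max(n_*,n_{0,i})$ can be chosen independently of one another. For identical equations, $n_{0,i}$ and $n_i$ do not depend on $i$.

With $r^2=\lambda-a_1$, condition \eqref{eq:obs} reads, for the three outputs respectively,
\[
\int_0^1c(x)\cosh\big(r(1-x)\big)\dd x\neq0,\qquad
\cosh\big(r(1-\xi)\big)\neq0,\qquad
\sinh\big(r(1-\xi)\big)\neq0 .
\]
Since $\cosh(r(1-x))=(-1)^k\cos(k\pi x)$ for $\lambda=\lambda_{1,k}$, these are the observability conditions of \cite{lpt}. Consequently, Theorem~\ref{thm:main} contains Theorems 1 and 4 of \cite{lpt}, and Theorem~\ref{thm:point} contains Theorems 2, 3 and 5.\footnote{The stability estimate printed in \cite{lpt} has the plant coordinates $\tilde x_{i,k}$, $n_{0,i}\leq k\leq n_i$, in place of the observer coordinates $\hat x_{i,k}$. We read this as a misprint, since the right-hand side has to involve the whole initial state of the observer. The $|\tilde x_{i,k}|$ are bounded by a multiple of $\|y\|_{\cH^0}+|u|$, so they may be added to the left-hand side of \eqref{eq:decay}.} In addition, the $\cH^1$ estimate holds without $H^2$ regularity or compatibility conditions on the initial data, and it extends to the pointwise outputs.

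\section{Conclusion}\label{sec:conclusion}

Under the modal observability condition \eqref{eq:obs}, the output feedback stabilization of the cascade \eqref{eq:plant} follows from one resolvent bound and the summability of $1/|\lambda|$ over the large eigenvalues. Multiplicities play no part, so partially overlapping spectra are covered as well. The argument does not provide the Riesz basis property of \cite{lpt}, which is of independent interest, nor matrix inequalities for testing a given observer dimension. We have not tried to optimize the threshold $n_*$.

\end{document}
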